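# Automatic smoothness of the integrated volatility density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic volatility model $dY_t=\sqrt{V_t}\,dW_t$, deconvolution estimates the density of the integrated volatility, whose existence and smoothness are usually assumed. We ask how much of this is automatic when $V$ is a stationary regular one-dimensional diffusion. If $\ln V$ has a bounded marginal density, a second moment and mean square increments $O(t)$, then the density exists and is of Gevrey order 3 at every point of the state space. The order 3 is optimal. Without these conditions, we characterize by their scale and speed the diffusions for which the density is smooth in the interior for all sampling steps. Local square integrability for arbitrarily small steps is equivalent to this property. For a mixing volatility independent of $W$ and a fixed step, the first result yields deconvolution rates on compact sets that are faster than any power of $\ln n$.

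**Keywords.** Density deconvolution. Diffusion processes. Gevrey classes. Integrated volatility. Resolvent estimates.

## 1 Introduction

We study the model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0,$$
observed at times $\Delta,2\Delta,\dots,n\Delta$, where $V$ is a stationary positive diffusion independent of the Brownian motion $W$. The law of a return depends on $V$ only through the law of
$$\bar V=\frac1\Delta\int_0^\Delta V_t\,dt .$$
Our aim is to find how regular this law has to be.

Comte and Genon-Catalot (2006) estimate the density $f$ of $\ln V_0$ and the density $g_\Delta$ of $\ln\bar V$. Their Assumptions $(\mathbf A_1)$–$(\mathbf A_4)$ involve no coefficients: $V$ is Markov, continuous and mixing, $f$ is bounded, and $\ln \bar V-\ln V_0$ has mean square $O(\Delta)$. The existence and square integrability of $g_\Delta$ form a separate assumption, $(\mathbf A_5)$, to be checked by Hörmander's condition or Malliavin calculus. Their rate for $g_\Delta$ then depends on a smoothness which is left unspecified. Similarly, van Zanten and Zareba (2008) assume Sobolev smoothness $\alpha$ and obtain the rate $(\ln n)^{-2\alpha}$; see the survey by van Es *et al.* (2009).

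We show that, for regular diffusions, $(\mathbf A_3)$ and $(\mathbf A_4)$ already force $g_\Delta$ to be locally of Gevrey order 3, and no better in general. Hence, at a fixed step and on compact sets, the rate of estimation is always faster than logarithmic. When $(\mathbf A_3)$ and $(\mathbf A_4)$ are dropped, we give a necessary and sufficient condition for smoothness at all steps. It shows that $(\mathbf A_5)$, if true for arbitrarily small $\Delta$, implies by itself that every $g_\Delta$ is $C^\infty$ in the interior of its support.

Densities of integrated diffusions are studied by Gloter and Gobet (2008) for smooth coefficients, and by Kohatsu-Higa and Tanaka (2012) for a bounded measurable drift. The closest methods come from the theory of shear flows. Wei (2021) bounds the resolvent and the semigroup of $-\partial_y^2+iu(y)$ on the circle for continuous $u$, which gives sufficient conditions for the smoothness of additive functionals of Brownian motion; see Dou *et al.* (2025) for bounded $u$. Albritton *et al.* (2022) obtain every Gevrey order above $3/2$ for smooth profiles without critical points on an interval, and note that their method covers uniformly elliptic operators in divergence form. The order $3/2$ is therefore familiar under global ellipticity. Here the scale and speed may be degenerate, and no global bound on them is imposed. To our knowledge the order 3, its optimality and the necessary and sufficient condition are new.

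Section 2 gives the assumptions. Sections 3 and 4 contain the regularity results, Section 5 the rates, and Section 6 examples showing the role of each assumption. The remaining proofs are in Section 7.

## 2 Model and assumptions

### 2.1 The assumptions

Set $X_t=\ln V_t$. We keep the labels of Comte and Genon-Catalot (2006).

$(\mathbf A_0)$ $W$ is a Brownian motion independent of $V$.

$(\mathbf A_1)$ $V$ is a regular positive recurrent diffusion on an interval $\mathcal V\subset(0,+\infty)$, started from its invariant law $m$, and $m$ has a density.

$(\mathbf A_2)$ $V$ is $\rho$-mixing, or its $\beta$-mixing coefficient is integrable.

$(\mathbf A_3)$ The density $f$ of $X_0$ is bounded.

$(\mathbf A_4)$ $\mathbb E X_0^2<+\infty$, and $\mathbb E(\ln\bar V-\ln V_0)^2\le c\Delta$ for all $\Delta\le1$.

$(\mathbf A_5)$ $\ln\bar V$ has a density $g_\Delta\in\mathbb L^2(\mathbb R)$.

In $(\mathbf A_1)$, a regular diffusion is a continuous strong Markov process which can reach every point of $\mathcal V$ from every other. The original assumption speaks of an ergodic continuous Markov process, and we read it in this sense. Endpoints belonging to $\mathcal V$ are reflecting. We write $p_\Delta$ for the density of $\bar V$ wherever it exists, so that $g_\Delta(x)=e^xp_\Delta(e^x)$.

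### 2.2 Scale and speed

We use the following classical facts (Itô and McKean (1965); Chen and Fukushima (2012), Section 2.2.3). The process is reversible. It has a scale measure $s$, which has no atoms, is finite on compact subsets of $\mathcal V$ and, like $m$, charges every interval. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the complex space $\mathbb L^2(m)$, and write $u_s=du/ds$. With $s$ suitably normalized, the Dirichlet form is
$$\mathcal E(u)=\sup_{t>0}\frac1{2t}\mathbb E|u(V_t)-u(V_0)|^2=\int|u_s|^2ds .$$
Its domain $\mathcal F$ consists of the $u\in\mathbb L^2(m)$ which are absolutely continuous with respect to $s$ and have $u_s\in\mathbb L^2(s)$. Outside $\mathcal F$ the supremum is infinite. The generator $\mathcal A$ is self-adjoint, and $du_s=(\mathcal Au)\,dm$ for $u$ in its domain. For a compact interval $K\subset\mathcal V$, the Cauchy–Schwarz inequality gives
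$$\sup_K|u|^2\le \frac{2\|u\|^2}{m(K)}+2s(K)\,\mathcal E(u).\tag{1}$$

We call $V$ *non-degenerate at* $y_0\in\mathcal V$ if, near $y_0$ in $\mathcal V$, both $m$ and $s$ have Lebesgue densities bounded above and away from zero. This holds for $dV_t=b(V_t)dt+a(V_t)dB_t$ when $a$, $1/a$ and $b$ are measurable and bounded near $y_0$.

### 2.3 Gevrey classes

A function $p$ is of class $G^\sigma$ at a point if $|p^{(k)}|\le C^{k+1}(k!)^\sigma$ for all $k$ on some neighbourhood of it. It is of the smaller class $G^\sigma_0$ if, on some neighbourhood, $|p^{(k)}|\le C_\epsilon\,\epsilon^k(k!)^\sigma$ for every $\epsilon>0$.

For $\sigma>1$, these classes contain cut-off functions and are stable under products and analytic changes of variable (see Rodino (1993) for background). A compactly supported function of class $G^\sigma$ has a Fourier transform $p^*(t)=O(\exp(-B|t|^{1/\sigma}))$ for some $B>0$. For $G_0^\sigma$ this holds for every $B$.

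## 3 Gevrey regularity of the density

### 3.1 Heuristics

The law of $\bar V$ has a sharp peak when $V$ is trapped in a short interval, of length $\ell$, and mixes quickly there. By $(\mathbf A_3)$ the interval has mass $O(\ell)$, so staying in it has probability at most about $e^{-1/\ell}$. If the mass is of order $\ell$, then $(\mathbf A_4)$ limits the squared diffusion coefficient to $1/\ell$. The mixing time inside the trap is then at least $\ell^3$, and the variance of $\bar V$ on this event is at least $\ell^5$.

The contribution of the trap at frequency $\xi$ is thus about $\exp(-\ell^{-1}-\xi^2\ell^5)$, which is largest when $\ell$ is of order $\xi^{-1/3}$. The two theorems below confirm this exponent.

### 3.2 Main results

**Theorem 3.1** *Assume $(\mathbf A_1)$, and let $\Delta>0$ and $y_0\in\mathcal V$.*

*(i) Under $(\mathbf A_3)$ and $(\mathbf A_4)$, $\bar V$ has a density of class $G_0^3$ near $y_0$. The second part of $(\mathbf A_4)$ may be replaced by $\mathbb E(X_t-X_0)^2=O(t)$.*

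*(ii) If $V$ is non-degenerate at $y_0$, then $\bar V$ has a density of class $G^{3/2}$ near $y_0$.*

Since $\bar V\in\mathcal V$, part (i) makes the existence statement in $(\mathbf A_5)$ redundant. If $\mathcal V$ is compact, it makes all of $(\mathbf A_5)$ redundant. The point of part (ii) is that nothing beyond $(\mathbf A_1)$ is required away from $y_0$, although paths with average $y_0$ visit other regions.

**Theorem 3.2** *Let $\Delta>0$, and let $\omega(\xi)\to+\infty$ arbitrarily slowly. There is a process satisfying $(\mathbf A_1)$–$(\mathbf A_4)$, with compact state space, such that*
$$|\mathbb E\,e^{i\xi\Delta\bar V}|>\exp(-\omega(\xi)\,\xi^{1/3})\quad\text{for arbitrarily large }\xi.\tag{2}$$
*There is also such a process which is non-degenerate everywhere and satisfies (2) with $2/3$ in place of $1/3$.*

Taking $\omega=\ln$ shows that neither order in Theorem 3.1 can be lowered.

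### 3.3 A localization principle

The next result reduces the regularity of the density near $y_0$ to a resolvent bound for levels near $y_0$. It holds for any stationary reversible Markov process $U$ with càdlàg paths, marginal law $m$ and generator $\mathcal A$. For a bounded real function $h$, set
$$H(\xi,y)=1-\mathcal A-i\xi(h-y).$$

**Proposition 3.1** *Let $\delta>0$ and $J=[y_0-3\delta,y_0+3\delta]$. Let $\Lambda$ be measurable, with $1\le\Lambda(\xi)\le\xi^{2/3}$. Assume that*
$$\|H(\xi,y)u\|\ge\Lambda(\xi)\|u\|\qquad(\xi\ge1,\ y\in J,\ u\in\mathrm{Dom}\,\mathcal A).\tag{3}$$
*Then $\Delta^{-1}\int_0^\Delta h(U_t)dt$ has a density $p$ on $(y_0-\delta,y_0+\delta)$ such that*
$$|p^{(k)}|\le C^{k+1}\Big(k!+\int_1^\infty\xi^{k+1}e^{-\kappa\Lambda(\xi)}d\xi\Big),\qquad k\ge0,\tag{4}$$
*provided that these integrals are finite. The constants $C,\kappa>0$ depend only on $\Delta$ and $\delta$.*

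Inequality (3) always holds with $\Lambda=1$, so any lower bound can be truncated to meet the condition on $\Lambda$. For an unbounded volatility, we apply the proposition to $h=v\wedge R$, with $R\ge y_0+4\delta$ and $\Lambda$ independent of $R$. The bounds (4) pass to the weak limit $R\to+\infty$ by Ascoli's theorem.

### 3.4 Several factors and jumps

The phenomenon is not confined to dimension one.

**Proposition 3.2** *Let $U$ be as in Section 3.3, and assume that its Dirichlet form satisfies, for some $d>2$,*
$$\|u\|^2_{\mathbb L^{2d/(d-2)}(m)}\le C(\|u\|^2+\mathcal E(u)).$$
*Let $V_t=\exp F(U_t)$, where $F$ is real and belongs to the domain of the form, $F(U_0)$ has a bounded density, and $\mathbb EV_0<+\infty$. Then $\bar V$ has a density of class $G^\sigma$ on $(0,+\infty)$, with $\sigma=(5d+2)/4$.*

We do not claim that this last order is optimal.

## 4 A necessary and sufficient condition

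In this section only $(\mathbf A_1)$ is assumed. Let $I=(a,b)$ be a bounded interval whose closure lies in the interior of $\mathcal V$. Define
$$\lambda(I)=\min\{\mathcal E(\phi):\|\phi\|=1,\ \phi=0\text{ outside }I\},$$
$$D(I)=\min_{y,c\in\mathbb R}\int_I\Big(\int_a^x(v-y)\,m(dv)-c\Big)^2s(dx).$$
The Dirichlet eigenvalue $\lambda(I)$ is the rate of escape from $I$. The quantity $D(I)$ measures the fluctuation of $\int V_t\,dt$ inside $I$, and extends to a general scale and speed the quantity $\omega_1$ of Wei (2021). Note that $0<D(I)\le s(I)|I|^2$.

**Theorem 4.1** *Assume $(\mathbf A_1)$, and let $O$ be an open subset of the interior of $\mathcal V$. The following statements are equivalent.*

*(a) For every $\Delta>0$, $\bar V$ has a $C^\infty$ density on $O$.*

*(b) For arbitrarily small $\Delta>0$, $\bar V$ has a locally square integrable density on $O$.*

*(c) For every compact $K\subset O$, uniformly over intervals $I\subset K$,*
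$$\frac{\lambda(I)}{\ln(1/D(I))}\longrightarrow+\infty\qquad\text{as }|I|\to0 .$$

Condition (c) plays the part that the condition of Hartman and Wintner (1942) plays for Lévy processes; see Knopova and Schilling (2013). Its necessity rests on the following bound.

**Lemma 4.1** *Set $P=e^{-\Delta\lambda(I)}/(\lambda(I)s(I))$. Then $P\le1$, and if $\bar V$ has a density on $I$,*
$$\int_Ip_\Delta^2(v)\,dv\ge\frac{\Delta P^2}{16\sqrt{s(I)D(I)}\,\ln(4/P)} .$$

## 5 Rates of estimation

Let $\Delta$ be fixed. Under $(\mathbf A_0)$,
$$Z_j=\ln\big((Y_{j\Delta}-Y_{(j-1)\Delta})^2/\Delta\big)=\ln\bar V_j+\eta_j,$$
where $\bar V_j$ is the average of $V$ over the $j$-th step. The $\eta_j$ are i.i.d. and independent of $V$, and their characteristic function satisfies $|f_\eta^*(t)|^2=1/\cosh(\pi t)$.

Choose an even function $w$ of class $G^{3/2}$, with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-\pi,\pi]$. With $L=\ln(n)/(2\pi^2)$, consider the usual deconvolution estimator
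$$\tilde g_n(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{it(Z_j-x)}\frac{w(t/L)}{f_\eta^*(t)}\,dt .$$

**Theorem 5.1** *Assume $(\mathbf A_0)$–$(\mathbf A_4)$, and let $\mathcal K$ be a compact subset of $\ln\mathcal V$. For every $B>0$,*
$$\mathbb E\sup_{\mathcal K}|\tilde g_n-g_\Delta|^2=O\big(\exp(-B(\ln n)^{1/3})\big).$$
*If $(\mathbf A_3)$ and $(\mathbf A_4)$ are replaced by non-degeneracy at each point of $e^{\mathcal K}$, the risk is $O(\exp(-c(\ln n)^{2/3}))$ for some $c>0$.*

Now let $\hat f_{\hat L}$ be the penalized projection estimator of Comte and Genon-Catalot (2006), with truncation index $K_n\ge n\ln n$. Its Fourier transform vanishes outside $[-\pi\ln n,\pi\ln n]$. Under $(\mathbf A_0)$–$(\mathbf A_2)$, if $g_\Delta$ is bounded and $\mathbb E\ln^2\bar V<+\infty$, their bound for the integrated volatility gives
$$\mathbb E\int|\hat f_{\hat L}-g_\Delta|^2\le C\min_{1\le L\le\ln n}\Big(\int_{|t|>\pi L}|g_\Delta^*|^2dt+\frac{Le^{\pi^2L}}n\Big)+\frac{C\ln n}n,\tag{5}$$
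the minimum being over integers.

**Corollary 5.1** *Under $(\mathbf A_0)$–$(\mathbf A_4)$ with $\mathcal V$ compact, the risk (5) is $O(\exp(-B(\ln n)^{1/3}))$ for every $B$. There is such a model in which, for every $r>1/3$, the risk is at least $\exp(-(\ln n)^r)$ for infinitely many $n$.*

Thus $1/3$ is the exact worst-case exponent of this estimator among these models. The constants depend on the model, and we make no minimax claim over all estimators.

## 6 Examples

A *trap* with parameters $(\ell,s_c,s_w,\epsilon)$, where $\epsilon\le1$, is an open interval $I$ of length $4\ell$. Its middle half is the *core* and the two other quarters are the *walls*. The density of $m$ is $m_0$ on the core and $\epsilon m_0$ on the walls. The measure $s$ is uniform on each piece, with mass $s_c$ on the core and $s_w$ on each wall.

We place disjoint traps in $[1,2]$. Elsewhere, $m$ has density $m_0$ and $s$ is Lebesgue measure. The normalizing constant $m_0$ then lies in $[1,2]$.

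Let $\psi$ be the continuous function equal to 1 on the core, to 0 outside $I$, and affine on the walls. Then $\mathcal E(\psi)=2/s_w$ and $\|\psi\|^2\ge2\ell$. Using $\psi$ for $\lambda(I)$, and taking $c=0$ and $y$ at the centre for $D(I)$, we get
$$\lambda(I)\le\frac1{s_w\ell},\qquad D(I)\le C\ell^4(s_c+\epsilon^2s_w),\qquad\int_I\Big(\frac{dv}{ds}\Big)^2ds=\frac{4\ell^2}{s_c}+\frac{2\ell^2}{s_w}.\tag{6}$$

Two remarks serve to check the assumptions.

- If $s(\mathcal V)<+\infty$, then $\mathrm{Var}_m(u)\le s(\mathcal V)\mathcal E(u)$. There is a spectral gap, so $V$ is $\rho$-mixing.
- If $\ln\mathcal V$ is bounded and the identity function has finite energy, then $\mathbb E(V_t-V_0)^2=O(t)$, and $(\mathbf A_4)$ follows by Jensen's inequality.

### 6.1 Assumption $(\mathbf A_3)$ cannot be dropped

Let $B$ be a stationary reflected Brownian motion on $[-1,1]$, and let $V=\varphi(B)$ with $\varphi(x)=2+\mathrm{sgn}(x)e^{-1/x^2}$. Assumptions $(\mathbf A_1)$, $(\mathbf A_2)$ and $(\mathbf A_4)$ hold. For $I=\varphi((-x,x))$, we have $\lambda(I)=c/x^2$ and $D(I)\le Ce^{-2/x^2}$. Hence (c) fails, and for all small $\Delta$ there is no locally square integrable density. Flat functions of this kind appear in the hypoellipticity examples of Kusuoka and Stroock (1985).

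### 6.2 Assumption $(\mathbf A_4)$ cannot be dropped

On $[1,2]$, take traps $I_k$ centred at $3/2+4^{-k}$, $k\ge1$, with $\ell=16^{-k}$, $s_w=2^{-k}$ and $s_c=\epsilon=e^{-1/\ell^2}$. Assumptions $(\mathbf A_1)$–$(\mathbf A_3)$ hold. By (6), $\lambda(I_k)/\ln(1/D(I_k))\to0$, and the conclusion is the same.

### 6.3 Global square integrability can fail

On $\mathcal V=[1,2)$, take the traps $I_k=(2-2^{1-k},2-2^{-k})$, $k\ge1$, with
$$\ell=2^{-k-2},\qquad s_c=k^2\ell^2,\qquad s_w=1/\ell,\qquad\epsilon=\ell^2.$$
The point 2 is inaccessible. Assumptions $(\mathbf A_1)$ and $(\mathbf A_3)$ hold, and so does $(\mathbf A_4)$ by (6). The quantity $M=\sup_xs([1,x])\,m([x,2))$ is finite. The Hardy inequality of Muckenhoupt (1972), $\|u-u(1)\|^2\le4M\mathcal E(u)$, therefore gives $(\mathbf A_2)$.

By (6), $\lambda(I_k)\le1$ and $D(I_k)\le Ck^2\ell^6$, while $s(I_k)\le C/\ell$. Lemma 4.1 yields $\int_{I_k}p_\Delta^2\ge ck^{-2}2^{k/2}$ for $k\ge2$. Thus $(\mathbf A_1)$–$(\mathbf A_4)$ hold, but $g_\Delta\notin\mathbb L^2(\mathbb R)$ for every $\Delta$. By Theorem 3.1, such a failure can only occur at an inaccessible end of $\mathcal V$.

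## 7 Appendix: Proofs

**Proof of Proposition 3.1.**

*Step 1: complex frequencies.* For $\mathrm{Re}\,\zeta>0$ and $y\in\mathbb R$,
$$\mathrm{Re}\big(\bar\zeta\,\langle H(\zeta,y)u,u\rangle\big)=\mathrm{Re}(\zeta)\,(\|u\|^2+\mathcal E(u)).\tag{7}$$
Hence $H(\zeta,y)$ and its adjoint are bounded below, and $\|H(\zeta,y)^{-1}\|\le|\zeta|/\mathrm{Re}\,\zeta$. The function
$$r(\zeta,y)=\langle H(\zeta,y)^{-1}1,1\rangle$$
is holomorphic in $\zeta$, and $|r|\le\sqrt2$ when $|\arg\zeta|\le\pi/4$.

*Step 2: inversion.* Let $c(t,\xi)=\mathbb E\exp(i\xi\int_0^th(U_{t'})dt')$. For $\xi>0$, the Feynman–Kac formula gives
$$r(\xi,y)=\int_0^\infty e^{-t-i\xi yt}c(t,\xi)\,dt .$$
Take $\chi$ with values in $[0,1]$, supported in $J$, equal to 1 for $|y-y_0|\le2\delta$, and such that $|\chi^{(j)}|\le(C_0j^{3/2})^j$ for $j\ge1$. For $0<\epsilon\le1$, put $\chi_\epsilon(y)=\chi(y_0+\epsilon(y-y_0))$. Then
$$e^{-\Delta}c(\Delta,\xi)=\lim_{\epsilon\to0}\frac\xi{2\pi}\int\chi_\epsilon(y)e^{i\Delta\xi y}r(\xi,y)\,dy .$$
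Indeed, the expression under the limit is the convolution of $e^{-t}c(t,\xi)\mathbf 1_{t>0}$ with an approximate identity, evaluated at $\Delta$. The $\mathbb L^1$ norm of this kernel depends neither on $\epsilon$ nor on $\xi$, so the convergence is bounded.

Let $p_\theta$ be the convolution of the law under study with the Cauchy density of scale $\theta>0$:
$$p_\theta(x)=\frac\Delta\pi\,\mathrm{Re}\int_0^\infty e^{-\Delta\xi(\theta+ix)}c(\Delta,\xi)\,d\xi .$$
By dominated convergence,
$$|p_\theta^{(k)}(x)|\le e^\Delta\Delta^{k+1}\sup_\epsilon\Big|\int_0^\infty\!\!\int_{\mathbb R}\xi^{k+1}e^{-\theta\Delta\xi}e^{i\Delta\xi(y-x)}\chi_\epsilon(y)r(\xi,y)\,dy\,d\xi\Big| .$$
Let $|x-y_0|<\delta$, and split $\chi_\epsilon=(\chi_\epsilon-\chi)+\chi$.

*Step 3: distant levels.* On the support of $\chi_\epsilon-\chi$, we have $|y-x|\ge\delta$. For such a $y$, Step 1 allows us to rotate the $\xi$-integral to the ray of argument $\frac\pi4\mathrm{sgn}(y-x)$. Its modulus is then at most
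$$\sqrt2\,(k+1)!\,\Big(\frac{\sqrt2}{\Delta|y-x|}\Big)^{k+2}.$$
Integration over $|y-x|\ge\delta$ gives a contribution of at most $C^{k+1}k!$.

*Step 4: nearby levels.* The range $\xi\le1$ contributes a constant. For $\xi\ge1$ and $y\in J$, we have $\partial_y^jr=j!(-i\xi)^j\langle H^{-j-1}1,1\rangle$, so that $|\partial_y^jr|\le j!(\xi/\Lambda)^j$ by (3).

Let $N\le\Lambda$ be an integer. As $\Lambda^{3/2}\le\xi$, we have $N^{3/2}\le N\xi/\Lambda$, and Leibniz's formula gives
$$|\partial_y^N(\chi r)|\le\big((C_0+1)N\xi/\Lambda\big)^N.$$
Choose $\kappa=\min\{1,\Delta/(e(C_0+1))\}$ and $N=\lfloor\kappa\Lambda\rfloor$. After $N$ integrations by parts,
$$\Big|\int e^{i\Delta\xi y}\chi(y)r(\xi,y)\,dy\Big|\le6\delta\,e^{-N}\le6\delta\,e^{1-\kappa\Lambda(\xi)} .$$
Thus $p_\theta$ satisfies (4) uniformly in $\theta$. It remains to let $\theta\to0$ and apply Ascoli's theorem. □

**Proof of Theorem 3.1.** Choose $\delta$ so small that $K=\mathcal V\cap[y_0-4\delta,y_0+4\delta]$ is compact and, in case (ii), that the bounds of non-degeneracy hold on $K$. Take $h=v\wedge R$ with $R\ge y_0+4\delta$. Let $y\in J$, $u\in\mathrm{Dom}\,\mathcal A$ with $\|u\|=1$, and $\mu=\|H(\xi,y)u\|$. The constants below do not depend on $R$, $y$, $\xi$ or $u$. By (7) and (1),
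$$1+\mathcal E(u)\le\mu,\qquad\sup_K|u|^2\le C\mu.\tag{8}$$

We use a multiplier which is standard for shear flows (see e.g. Coti Zelati and Gallay (2023)). Let $\chi\in\mathcal F$ be real, with $|\chi|\le1$ and $\chi_s=0$ outside $K$. Then $\chi u\in\mathcal F$, and the imaginary part of $\langle Hu,\chi u\rangle$ is $\mathrm{Im}\int u_s\bar u\chi_s\,ds-\xi\int(h-y)\chi|u|^2dm$. Therefore
$$\xi\int(h-y)\chi|u|^2dm\le\mu+\mu^{1/2}\,\mathcal E(\chi)^{1/2}\sup_K|u| .\tag{9}$$

(i) By reversibility, $(\mathbf A_4)$ also holds with $V_\Delta$ in place of $V_0$. Hence $\mathbb E(X_t-X_0)^2=O(t)$, that is, $\ln\in\mathcal F$. The measure $\Gamma=(dv/ds)^2ds$ is then finite on $K$ and has no atoms. So the supremum $\bar\Gamma(\ell)$ of its values on subintervals of $K$ of length at most $2\ell$ tends to 0 with $\ell$.

For $\ell\le\delta$, let
$$\chi(v)=\max\{-1,\min\{1,(v-y)/\ell\}\}.\tag{10}$$
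Then $\mathcal E(\chi)\le\bar\Gamma(\ell)/\ell^2$. Moreover $(h-y)\chi$ is nonnegative, and it is at least $\ell$ when $|v-y|\ge\ell$. By $(\mathbf A_3)$ and (8),
$$\int_{|v-y|<\ell}|u|^2dm\le C\ell\mu\le1/2$$
for $\ell=c/\mu$ with $c$ small. The left side of (9) is then at least $\xi\ell/2$, which gives
$$\xi\le C\mu^2+C\mu^3\,\bar\Gamma(c/\mu)^{1/2}.$$
The right side is locally bounded and is $o(\mu^3)$ as $\mu\to+\infty$. So (3) holds with $\Lambda(\xi)/\xi^{1/3}\to+\infty$. Since
$$\int_0^\infty\xi^{k+1}e^{-B\xi^{1/3}}d\xi=3\,(3k+5)!\,B^{-3k-6}$$
and $B$ may be taken arbitrarily large, (4) gives the class $G_0^3$.

(ii) Applying (1) to subintervals of $K$ of length $|K|\mu^{-1/2}$, we get $\sup_K|u|^2\le C\mu^{1/2}$. Use (10) with $\ell=c\mu^{-1/2}$ and $c$ small. The left side of (9) is again at least $\xi\ell/2$, and now $\mathcal E(\chi)\le C/\ell$. Hence $\xi\ell\le C\mu$, that is, $\mu\ge c'\xi^{2/3}$. Then (4) gives the class $G^{3/2}$. □

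**Proof of Theorem 3.2.** We fix a diffusion $U$ and show that $V=\varphi(U)$ works for a generic $\varphi$.

*Step 1: the model.* Choose $\ell_k\le16^{-k}$ such that $\omega(\ell_k^{-3})\ge k2^k$. Let $U$ be the diffusion on $[1,2]$ with traps $I_k$ centred at $3/2+4^{-k}$, $k\ge1$, and parameters
$$\ell=\ell_k,\qquad s_c=2^k\ell_k^2,\qquad s_w=2^{-k},\qquad\epsilon=\ell_k^2 .$$
In this proof, $m$, $s$, $\mathcal A$ and $\mathcal E$ refer to $U$. The measure $s$ is finite, and the identity has finite energy by (6).

Let $\mathcal B=\{\varphi\in C^1([1,2]):\varphi>0,\ \varphi'>0\}$. It is open in a Banach space, hence a Baire space. For $\varphi\in\mathcal B$, the process $\varphi(U)$ satisfies $(\mathbf A_1)$–$(\mathbf A_4)$. The set $\mathcal B_N$ of those $\varphi$ for which the inequality in (2) holds for some $\xi>N$ is open. It suffices to prove that it is dense.

*Step 2: a holomorphic family.* Fix $\varphi\in\mathcal B$ and a large $k$. Write $\ell=\ell_k$, $\xi=\ell^{-3}$ and $\mu=2^k/\ell$. Constants may depend on $\varphi$ and $\Delta$, but not on $k$.

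Let $y$ be the mean of $\varphi$ on the core of $I_k$. Let $\chi$ be a $C^1$ function with values in $[0,1]$, equal to 1 on the core and to 0 outside $I_k$, with $|\chi'|\le2/\ell$. Put
$$q_0=\chi(\varphi-y),\qquad q_1=(1-\chi)(\varphi-y)_+,\qquad q_2=(1-\chi)(\varphi-y)_- .$$
Then $\varphi-y=q_0+q_1-q_2$. The function $\varphi-y$ vanishes only inside the core and is $O(\ell)$ on $I_k$. So the $q_j$ are $C^1$, with norms bounded uniformly in $k$. Define the entire function
$$\Phi(z_0,z_1,z_2)=\mathbb E\exp\Big(i\xi\int_0^\Delta(z_0q_0+z_1q_1+z_2q_2)(U_t)\,dt\Big).$$

*Step 3: an upper bound.* On the core, $q_0\,dm$ has a primitive $Q=O(\ell^2)$ vanishing at both ends, and $ds\le2^k\ell\,dm$. Integrating by parts, we get
$$\xi\Big|\int_{\rm core}q_0|u|^2dm\Big|\le2\xi\int_{\rm core}|Q||u||u_s|\,ds\le C\mu^{1/2}\|u\|\,\mathcal E(u)^{1/2}.$$
The walls have mass $O(\ell^3)$. By (1), they contribute at most $C\ell(\|u\|^2+\mathcal E(u))$. For large $k$, it follows that
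$$\xi\Big|\int q_0|u|^2dm\Big|\le\mathcal E(u)+C\mu\|u\|^2 .$$
As $q_1,q_2\ge0$, the Feynman–Kac formula yields
$$|\Phi|\le e^{C_1\mu}\quad\text{when }|\mathrm{Im}\,z_0|\le1,\ \mathrm{Im}\,z_1\ge0,\ \mathrm{Im}\,z_2\ge0.\tag{11}$$

*Step 4: a lower bound.* Let $T=\mathcal A-\xi(q_1+q_2)$, and let $\psi$ be the function of Section 6 for $I_k$. We have
$$-\langle T\psi,\psi\rangle\le2^{k+1}+C\ell\le C\mu\|\psi\|^2,\qquad\|\psi\|^2\ge2\ell\ge e^{-\mu}.$$
Since $0\le\psi\le1$ and $e^{\Delta T}$ preserves positivity, Jensen's inequality for the spectral measure gives
$$\Phi(0,i,i)=\langle e^{\Delta T}1,1\rangle\ge\langle e^{\Delta T}\psi,\psi\rangle\ge e^{-C_2\mu}.\tag{12}$$

*Step 5: return to real parameters.* Fix $0<\theta<1$. Let $M$ be the maximum of $e^{-C_1\mu}|\Phi|$ on the real cube of centre $(1,1,-1)$ and half-side $\theta$. Using (11), apply the two-constants theorem three times: in $z_0$ on the strip $|\mathrm{Im}\,z_0|<1$ slit along $[1-\theta,1+\theta]$, then in $z_1$ and in $z_2$ on the upper half-plane. We obtain
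$$e^{-C_1\mu}\,\Phi(0,i,i)\le M^\tau,$$
where $\tau>0$ is a product of three harmonic measures and depends only on $\theta$. By (12), some point $z$ of the cube satisfies
$$|\Phi(z)|\ge e^{-C_\theta\mu}=\exp(-C_\theta2^k\xi^{1/3}).$$

The function $\varphi_z=y+z_0q_0+z_1q_1+z_2q_2$ is within $C\theta$ of $\varphi$ in $C^1$, so it lies in $\mathcal B$ when $\theta$ is small. For $V=\varphi_z(U)$, we have $|\mathbb Ee^{i\xi\Delta\bar V}|=|\Phi(z)|$. If $k>C_\theta$ and $\xi>N$, then $\varphi_z\in\mathcal B_N$. This proves density.

*Step 6: the non-degenerate case.* Let $m$ and $s$ be Lebesgue measure on $[1,2]$. Replace $I_k$ by $I=(3/2-2\ell,3/2+2\ell)$ with $\ell$ small, and take $\xi=\ell^{-3}$ and $\mu=\ell^{-2}=\xi^{2/3}$. Now $\xi|\varphi-y|\le C\mu$ on $I$, and $\mathcal E(\psi)\le\mu\|\psi\|^2$. These bounds give (11) and (12) directly. Step 5 applies as soon as $\xi>N$ and $\omega(\xi)>C_\theta$. □

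**Proof of Proposition 3.2.** Let $y_0>4\delta>0$, $h=e^F\wedge R$ with $R\ge y_0+4\delta$, and $y\in J$. Let $\|u\|=1$ and $\mu=\|Hu\|$, so that $1+\mathcal E(u)\le\mu$.

Let $\chi$ be the function (10) evaluated at $e^F$. It is a $C/\ell$-Lipschitz function of $F$, so $\mathcal E(\chi)\le C/\ell^2$. Put $\tilde u=u\min\{1,\ell^{-1/2}/|u|\}$, which is a 1-Lipschitz function of $u$. The expression of $\mathcal E$ through increments gives
$$\mathcal E(\chi\tilde u)^{1/2}\le\mu^{1/2}+C\ell^{-3/2}.$$
The set $S=\{|e^F-y|<\ell\}\cup\{|u|>\ell^{-1/2}\}$ has measure $O(\ell)$. By the Hölder and Sobolev inequalities, $\int_S|u|^2dm\le C\mu\ell^{2/d}\le1/2$ for $\ell=c\mu^{-d/2}$. Taking the imaginary part of $\langle Hu,\chi\tilde u\rangle$, we find
$$\xi\ell/2\le2\mu+C\mu^{1/2}\ell^{-3/2}.$$
Hence $\xi\le C\mu^{(5d+2)/4}$, and Proposition 3.1 applies. □

**Proof of Lemma 4.1.** Let $T_I$ be the exit time from $I$, and let $\mathcal A_I$ be the generator of the killed process. Any $\phi\in\mathcal F$ vanishing outside $I$ satisfies $\sup|\phi|^2\le s(I)\mathcal E(\phi)$. For the normalized ground state $\phi_1\ge0$, we have $1\le\langle1,\phi_1\rangle\sup\phi_1$. Hence
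$$\mathbb P(T_I>\Delta)\ge e^{-\Delta\lambda(I)}\langle1,\phi_1\rangle^2\ge P .$$

Let $y$ and $c$ attain $D(I)$. Set $\Psi(x)=\int_a^x(v-y)\,dm-c$ and $\gamma=2\sqrt{s(I)D(I)}$. For real $\phi$ vanishing outside $I$,
$$\Big|\int(v-y)\phi^2dm\Big|=2\Big|\int_I\Psi\phi\phi_s\,ds\Big|\le\gamma\,\mathcal E(\phi).$$
Thus $\mathcal A_I\pm(v-y)/\gamma\le0$, and the Feynman–Kac formula gives
$$\mathbb E\big[e^{\pm\Delta(\bar V-y)/\gamma};\,T_I>\Delta\big]\le1 .$$
For $t=(\gamma/\Delta)\ln(4/P)$, Markov's inequality yields $\mathbb P(T_I>\Delta,\ |\bar V-y|>t)\le P/2$. So $\bar V$ belongs to $I\cap[y-t,y+t]$ with probability at least $P/2$. By the Cauchy–Schwarz inequality, $\int_Ip_\Delta^2\ge P^2/(8t)$. □

**Proof of Theorem 4.1.** Clearly (a) implies (b).

*(b) implies (c).* Suppose that (c) fails. There are a compact $K\subset O$, a constant $B$ and intervals $I_n\subset K$ such that $|I_n|\to0$ and $\lambda(I_n)\le B\ln(1/D_n)$, where $D_n=D(I_n)\to0$. If $\bar V$ has a density on $O$, Lemma 4.1 gives
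$$\int_Kp_\Delta^2\ge c\,\frac{D_n^{2B\Delta-1/2}}{\ln^3(1/D_n)} .$$
This tends to infinity for every $\Delta<1/(4B)$, so (b) fails.

*(c) implies (a).* Let $K=[y_0-4\delta,y_0+4\delta]\subset O$. By Proposition 3.1, it is enough to obtain (3) with $\Lambda(\xi)/\ln\xi\to+\infty$, uniformly in $R\ge y_0+4\delta$. Suppose that this is impossible. Then there are a constant $B$ and a sequence of quadruples $(\xi,y,R,u)$, whose index we omit, such that
$$\xi\to+\infty,\qquad y\to y_*\in J,\qquad\|u\|=1,\qquad\mu:=\|H(\xi,y)u\|\le B\ln\xi .$$

We first find a short interval with small $\lambda(I)$. Fix $0<\epsilon<\delta/3$. Let $\chi$ be continuous, equal to 0 for $|v-y_*|\le\epsilon$, equal to $\mathrm{sgn}(v-y_*)$ for $|v-y_*|\ge2\epsilon$, and affine in the scale between. Inequalities (8) and (9) use only $(\mathbf A_1)$. Once $|y-y_*|\le\epsilon$, they give
$$\int_{|v-y_*|\ge2\epsilon}|u|^2dm\le C_\epsilon\,\mu/\xi\longrightarrow0 .$$
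Eventually, therefore, $|u|<1/2$ at some point $a'\in(y_*-3\epsilon,y_*-2\epsilon)$ and at some point $b'\in(y_*+2\epsilon,y_*+3\epsilon)$. The function $\phi=(|u|-1/2)_+\mathbf 1_{[a',b']}$ satisfies
$$\mathcal E(\phi)\le\mu,\qquad\|\phi\|\ge\|u\mathbf 1_{[a',b']}\|-1/2\ge1/3 .$$
Splitting $\phi$ over the components of $\{\phi>0\}$, we find an interval $I=(a,b)\subset(a',b')$ such that $\lambda(I)\le9\mu$ and $|u|\ge1/2$ on its closure.

We now bound $D(I)$ through the logarithmic derivative of $u$, as Wei (2021) does on the circle. On $[a,b]$, the function $z=u_s/u$ is continuous and of bounded variation, and
$$dz=\Big(1-i\xi(v-y)-\frac{Hu}u\Big)dm-z^2ds .$$
We have $\int_I|Hu/u|\,dm\le2\mu$ and $\int_I|z|^2ds\le4\mu$. Integrating from $a$ to $x$ and taking imaginary parts gives
$$\Big|\xi\int_a^x(v-y)\,dm-\mathrm{Im}\,z(a)\Big|\le|z(x)|+6\mu .$$
Hence $\xi^2D(I)\le8\mu+72\mu^2s(K)$, and eventually $D(I)\le1/\xi$. We have found $I\subset K$ with $|I|\le6\epsilon$ and $\lambda(I)\le9B\ln(1/D(I))$. Since $\epsilon$ is arbitrary, this contradicts (c). □

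**Proof of Theorem 5.1.** The variance is treated as in Comte and Genon-Catalot (2006). Conditioning on $V$ shows that, for $j\ge1$, $|\mathrm{cov}(e^{itZ_1},e^{itZ_{j+1}})|$ is at most a constant times the mixing coefficient at lag $(j-1)\Delta$. By $(\mathbf A_2)$, $\mathrm{Var}(n^{-1}\sum_je^{itZ_j})\le C/n$ uniformly in $t$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\sup_x|\tilde g_n-\mathbb E\tilde g_n|^2\le\frac{CL}n\int_{-\pi L}^{\pi L}\cosh(\pi t)\,dt\le\frac{C\ln n}{\sqrt n}.$$

Let $\nu$ be the law of $\ln\bar V$. Then $\mathbb E\tilde g_n=k_L\star\nu$, where $k_L(x)=Lk(Lx)$, $k^*=w$ and $|k(x)|\le Ce^{-c|x|^{2/3}}$. Take a cut-off $\chi$ of class $G^{3/2}$, equal to 1 near $\mathcal K$ and compactly supported in the open set where Theorem 3.1 gives the regularity of $g_\Delta$. On $\mathcal K$, the measure $(1-\chi)\nu$ contributes at most $CLe^{-cL^{2/3}}$. Hence
$$\sup_{\mathcal K}|\mathbb E\tilde g_n-g_\Delta|\le\int_{|t|>L}|(\chi g_\Delta)^*(t)|\,dt+CLe^{-cL^{2/3}} .$$
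The function $\chi g_\Delta$ has compact support. It is of class $G_0^3$ in the first case and $G^{3/2}$ in the second. The Fourier bounds of Section 2.3 give the two rates. □

**Proof of Corollary 5.1.** If $\mathcal V$ is compact, Theorem 3.1 shows that $g_\Delta$ is a compactly supported function of class $G_0^3$ on $\mathbb R$. The upper bound follows from (5) with $L=\lfloor\ln(n)/(2\pi^2)\rfloor$.

For the lower bound, take the first process of Theorem 3.2 with $\omega=\ln$. We may assume that $1/3<r<1$. The loss is at least $(2\pi)^{-1}\int_{|t|>\pi\ln n}|g_\Delta^*|^2dt$. If this were below $\exp(-(\ln n)^r)$ for all large $n$, then $g_\Delta$ would be of class $G^{1/r}$, and so would $p_\Delta$. As $p_\Delta$ has compact support, this contradicts (2). □
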